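# A SHORT CONVERGENCE PROOF FOR RANDOM SEARCH WITH A LEARNING MEMORY

Claude

*Autonomous unpublished manuscript*

An elementary proof is given of Devroye's convergence theorem for random search with a learning memory. It covers convergence in probability and with probability one, for noise that is absent, generalized gaussian, or has a uniformly bounded moment of order $t\ge2$. The conditions on exploration, resampling and sample sizes are those of the original theorem. Markov's inequality is the only tail inequality used.

## I. Introduction

Suppose that a function $Q$ on a set $B\subset\mathbb R^m$ is to be minimized, that no continuity is assumed, and that its values are seen only through noise. With exact values, a random search can simply keep the best point found so far [2]. With noise, it can measure both the current point and its challenger afresh at each comparison [3], at the price of discarding data. Devroye [1] proposed to store old estimates and to pool them with new observations whenever a point is revisited. His main result, Theorem 1 of [1], gives conditions under which this search converges however the memory is managed.

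The difficulty is that the search itself decides which observations enter an estimate. In [1] this is handled by bounding sample means at all large sample sizes at once. That proof uses Lévy's symmetrization inequalities, dyadic blocking, the Fuk–Nagaev inequality [7] and a Bernstein-type bound. Bennett's inequality is then used to count the global trials.

Other schemes for noisy search are treated in [4]. Recently Zhou and Jiang [5] and Zhou and Spall [6] analyzed a search that pools observations at the current point only. They assume an acceptance threshold, independent trial points and subgaussian noise, so their results do not contain Devroye's theorem. We know of no proof of that theorem other than the one in [1].

The present proof needs none of the inequalities just listed. It rests on three observations.

(i) The larger of the true and the estimated value of the current point rises, in one iteration, by at most the estimation error of that iteration.

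(ii) A pooled estimate is determined by the iterations at which it starts and ends. One exponential bound for each pair of iterations therefore controls all truncated estimates, and no maximal inequality is needed.

(iii) What truncation removes from a pooled estimate is a weighted average of what it removes from the individual batches. A first moment bound for each batch controls it.

Several ingredients are borrowed. The windows of iterations, the error tolerance inversely proportional to their length, and the three events required in a window come from [1]. A union bound over the starting time of a pooled average appears in [5]. Truncating before taking exponential moments is the method of Fuk and Nagaev [7], and our estimate (8) is a crude relative of those in [8]. The conditioning argument for exponential products is standard [9], and martingales have been used for estimation errors in adaptive search in [10]. No result of these papers is assumed below.

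## II. Problem Formulation

Let $B\subset\mathbb R^m$ be closed. An observation $Y$ at $w\in B$ has distribution function $F_w$, which depends measurably on $w$, and finite mean $Q(w)$. The family $\{F_w\}$ is the *environment*. Writing $X=Y-Q(w)$, we consider three types. The constants $L$ and $\sigma$ are finite and do not depend on $w$.

- **Deterministic:** $X=0$ with probability one, for every $w$.
- **Type $\mathcal E_t$:** $E_w|X|^t\le L$ for every $w$.
- **Generalized gaussian:** for every $w$ and every real $\theta$ with $|\theta|L<1$,
$$E_w e^{\theta X}\le\exp\frac{\theta^2\sigma^2}{2(1-|\theta|L)}.\tag{1}$$

Let $G$ be a distribution on $B$, let $U$ have distribution $G$, and put
$$q_{\min}=\operatorname{ess\,inf}Q(U)\in[-\infty,\infty).$$
Thus $P\{Q(U)\le q\}>0$ for every real $q>q_{\min}$. We seek points $W_n$ with $\max(Q(W_n),q_{\min})\to q_{\min}$.

## III. Optimization Procedure

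We recall the algorithm of [1]. Fix positive integers $\lambda_n$ and probabilities $\alpha_n+\beta_n+\gamma_n=1$. Let $Z_0,Z_1,\dots,U_0,U_1,\dots$ be independent. Each $U_n$ has distribution $G$, and $Z_n$ equals $1,0,-1$ with probabilities $\alpha_n,\beta_n,\gamma_n$. By convention $\alpha_0=1$.

A *triple* consists of a point, an average of observations at that point, and their number. After iteration $n$ the algorithm holds a *base triple* $(W_n,Y_n,N_n)$ and a *memory* $H_n$ of further triples, all at distinct points. Iteration $n\ge1$ has five steps.

1. **Trial.** Put $W_n^*=U_n$ if $Z_n=1$, and $W_n^*=W_{n-1}$ if $Z_n=0$. If $Z_n=-1$, choose $W_n^*\in B$ by any rule.

2. **Measurement.** Take a *batch* of observations $Y_{n1},\dots,Y_{n\lambda_n}$ at $W_n^*$, with average $Y_n^*$. Let $\mathcal F_n$ be the $\sigma$-algebra of everything that precedes this batch, including $W_n^*$. Given $\mathcal F_n$, the observations are independent with distribution function $F_{W_n^*}$.

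3. **Merging.** Form the *auxiliary triple* $(W_n^*,\tilde Y_n,\tilde N_n)$. It equals $(W_n^*,Y_n^*,\lambda_n)$, except that if a triple $(W_n^*,Y,N)$ is already held, one may instead take
$$\tilde N_n=N+\lambda_n,\qquad \tilde Y_n=(NY+\lambda_nY_n^*)/\tilde N_n.$$

4. **Decision.** If $W_n^*=W_{n-1}$ or $\tilde Y_n<Y_{n-1}$, the auxiliary triple becomes the base triple and $D_n=1$. Otherwise the base triple is kept and $D_n=0$.

5. **Memory.** Any triple of $H_{n-1}$ at $W_n^*$ is deleted. If $W_n^*\ne W_{n-1}$, the loser of step 4 may be stored. Any stored triples may be dropped.

Iteration 0 takes a batch at $W_0^*=U_0$. The resulting triple is both auxiliary and base, $D_0=1$, and $H_0$ is empty.

Only one property of the memory will be used. For $j\le i$ let
$$J(j,i)=\{k:\ j\le k\le i,\ W_k^*=W_j^*\}.$$

**(P)** *For every $i$ there is a random $j\le i$ such that $i\in J(j,i)$ and $\tilde Y_i$ is the average of all observations in the batches $k\in J(j,i)$.*

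To see this, check by induction that every triple held pools all the batches taken at its point since some visit $j$ to that point. Iteration $i$ does not alter the contents of triples at points other than $W_i^*$. At $W_i^*$, the auxiliary triple either starts anew with $j=i$ or extends the old triple by batch $i$. The old triple at $W_i^*$ does not survive.

## IV. Theorem of Convergence

Given integers $0\le b_n\le n$, define the *window* $I_n=\{b_n,\dots,n\}$ and put
$$c_n=n-b_n+1,\qquad \Lambda_n=\min_{i\in I_n}\lambda_i .$$

**Theorem 1** (Devroye [1])**.** *Suppose that*
$$\sum_{i\in I_n}\alpha_i\to\infty,\qquad \sum_{i\in I_n}\beta_i\to\infty,\tag{2}$$
*and that one of the following holds.*

*(a) The environment is deterministic.*

*(b) The environment is generalized gaussian, and*
$$\frac{\Lambda_n}{c_n^2\log n}\to\infty.\tag{3}$$

*(c) The environment is of type $\mathcal E_t$ for some $t\ge2$, condition (3) holds, and*
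$$\rho_n:=\frac{n\,c_n^t}{\Lambda_n^{t-1}}\to0.\tag{4}$$

*Then $\max(Q(W_n),q_{\min})\to q_{\min}$ in probability. The convergence holds with probability one if, in addition,*
$$\frac1{\log n}\sum_{i\in I_n}\alpha_i\to\infty,\qquad \frac1{\log n}\sum_{i\in I_n}\beta_i\to\infty,\tag{5}$$
*and, in case (c), $\sum_n\rho_n<\infty$.*

**Proof.** See the Appendix.

**Remark 1.** In the copy of [1] available to us, condition (13) and the gaussian part of condition (17) are illegible. We assume nothing in place of (13). For the other we have taken (3), which is what the final bound (28) of [1] requires and what is verified there for polynomial sample sizes. An example at the end of the Appendix shows that the theorem is false if the logarithm in (3) is deleted.

**Remark 2.** In [1] the choice whether to merge is fixed in advance, once for the base triple and once for the memory. Here it may change from one iteration to the next.

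**Remark 3.** The inclusion (25) of [1], as we read it, asks for a resampling of the base point and a good trial in the same window, in either order. The order matters, because a good trial can be rejected against an old, overly low estimate that is corrected only afterwards. We therefore take the resampling from the preceding window $I_{b_n}$. This needs no further hypothesis.

## V. Conclusion

Under the hypotheses of Theorem 1, convergence follows from one pathwise inequality and one bound on the estimation errors. The memory enters only through (P). The same argument therefore applies to any other storage rule with that property.

## VI. Appendix

Write $e_i=|\tilde Y_i-Q(W_i^*)|$ for the estimation error at iteration $i$.

**Lemma 1.** *If $r\le s\le n$ and $D_r=1$, then*
$$Q(W_n)\le Q(W_s^*)+2\sum_{i=r}^n e_i.\tag{6}$$

**Proof.** Let $V_i=\max(Y_i,Q(W_i))$. If $D_i=0$, then $V_i=V_{i-1}$. If $D_i=1$ and $i\ge1$, then $Y_i$ and $Q(W_i)$ differ by $e_i$, and by step 4 one of them is at most $V_{i-1}$. In both cases $V_i\le V_{i-1}+e_i$.

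Let $k$ be the last iteration in $[r,s]$ with $D_k=1$, so that $|Y_s-Q(W_s)|=e_k$. Step 4 also gives $Y_s\le\tilde Y_s$. Hence $V_s\le Q(W_s^*)+e_s+e_k$, and
$$Q(W_n)\le V_n\le Q(W_s^*)+e_k+\sum_{i=s}^n e_i.\qquad\blacksquare$$

**Lemma 2.** *Assume (b) or (c), and put $\rho_n=0$ in case (b). For every $\varepsilon>0$ there is a constant $K$ such that, for all large $n$,*
$$P\Big\{\max_{i\in I_n}e_i>3\varepsilon/c_n\Big\}\le 2n^{-2}+K\rho_n.\tag{7}$$

**Proof.** Put
$$\delta=\frac{\varepsilon}{c_n},\qquad \theta=\frac{4\log n}{\delta\Lambda_n},\qquad a=\begin{cases}\infty&\text{in case (b)},\\ \delta\Lambda_n/8&\text{in case (c)}.\end{cases}$$
By (3), $\theta/\delta\to0$, and hence $\theta\to0$. We claim that for all large $n$ and all $w$,
$$E_w\,e^{\theta\min(X,a)}\le e^{\theta\delta}.\tag{8}$$

In case (b) this is immediate from (1). In case (c) we have $e^{\theta a}=\sqrt n$, so for every real $x$,
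$$e^{\theta\min(x,a)}\le1+\theta x+\theta^2x^2+\sqrt n\,|\theta x|^t .$$
Indeed, the first three terms suffice when $\theta x\le1$, and the last suffices when $\theta x>1$. Since $E_wX=0$ and $E_wX^2\le L^{2/t}$, the left side of (8) is at most
$$1+L^{2/t}\theta^2+L\sqrt n\,\theta^t
=1+\theta\delta\left(L^{2/t}\,\frac\theta\delta+\frac{L\,(4\log n)^{t-1}\rho_n}{\varepsilon^t\sqrt n}\right).$$
The bracket tends to zero, which proves (8).

Now split each $X_{kl}=Y_{kl}-Q(W_k^*)$ as $\min(X_{kl},a)+(X_{kl}-a)^+$.

*The truncated parts.* For fixed $j\le i\le n$ let
$$T_{ji}=\sum_{k\in J(j,i)}\ \sum_{l=1}^{\lambda_k}\big(\min(X_{kl},a)-\delta\big).$$
The event $\{k\in J(j,i)\}$ belongs to $\mathcal F_k$. Conditioning successively on $\mathcal F_i,\mathcal F_{i-1},\dots,\mathcal F_j$ and using (8) gives $Ee^{\theta T_{ji}}\le1$. By Markov's inequality,
$$P\{T_{ji}>\delta\Lambda_n\}\le e^{-\theta\delta\Lambda_n}=n^{-4}.$$
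For $n\ge4$ there are at most $n^2$ pairs $(j,i)$. Thus, outside an event of probability at most $n^{-2}$,
$$T_{ji}\le\delta\Lambda_n\quad\text{for all } j\le i\le n.\tag{9}$$

*The remainders.* Let $R_k=\lambda_k^{-1}\sum_l(X_{kl}-a)^+$. In case (b), $R_k=0$. In case (c), the inequality $(x-a)^+\le|x|^t/a^{t-1}$ gives $ER_k\le L/a^{t-1}$, whatever the size of the batch. By Markov's inequality,
$$R_k\le\delta\quad\text{for all }k\le n\tag{10}$$
outside an event of probability at most
$$\frac{(n+1)L}{\delta a^{t-1}}\le 2\cdot8^{t-1}L\,\varepsilon^{-t}\rho_n .$$

Suppose that (9) and (10) hold. Let $i\in I_n$ and take $j$ from (P). Since $\tilde N_i=\sum_{k\in J(j,i)}\lambda_k\ge\lambda_i\ge\Lambda_n$,
$$\tilde Y_i-Q(W_i^*)=\delta+\frac{T_{ji}}{\tilde N_i}+\sum_{k\in J(j,i)}\frac{\lambda_k}{\tilde N_i}R_k\le3\delta .$$
The hypotheses on the noise also hold for $-X$. The same argument therefore bounds $Q(W_i^*)-\tilde Y_i$, and (7) follows. $\blacksquare$

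**Proof of Theorem 1.** Fix a real $q>q_{\min}$ and $\varepsilon>0$, and let $p=P\{Q(U)\le q\}>0$. Call iteration $s$ *good* if $Z_s=1$ and $Q(U_s)\le q$. These events are independent and have probabilities $p\alpha_s$.

In case (a) all $e_i$ vanish. By (2), $\sum_s p\alpha_s=\infty$, so with probability one some $s$ is good. Lemma 1 with $r=0$ gives $Q(W_n)\le q$ for all $n\ge s$. As $q$ is arbitrary, convergence holds with probability one.

In cases (b) and (c), let $A_n$ be the event that

- $I_n$ contains an iteration $r$ with $Z_r=0$,
- $I_n$ contains a good iteration, and
- $\sum_{i\in I_n}e_i\le3\varepsilon$.

By independence, the inequality $1-x\le e^{-x}$ and Lemma 2, for all large $n$,
$$P(A_n^c)\le\exp\Big(-\sum_{i\in I_n}\beta_i\Big)+\exp\Big(-p\sum_{i\in I_n}\alpha_i\Big)+2n^{-2}+K\rho_n.\tag{11}$$

On $A_{b_n}\cap A_n$, choose $r\in I_{b_n}$ with $Z_r=0$ and a good $s\in I_n$. Then $D_r=1$ and $r\le b_n\le s$, and the two windows cover $\{r,\dots,n\}$. Lemma 1 gives
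$$Q(W_n)\le q+12\varepsilon\qquad\text{on }A_{b_n}\cap A_n.\tag{12}$$
Moreover $b_n\to\infty$, because $\lambda_{b_n}\ge\Lambda_n\to\infty$ by (3).

Under the first set of hypotheses, the right side of (11) tends to zero. Then $P(A_{b_n}\cap A_n)\to1$, and so $P\{Q(W_n)>q+12\varepsilon\}\to0$.

Under the additional hypotheses, the right side of (11) is summable. By the Borel–Cantelli lemma, with probability one $A_n$ occurs for all large $n$, and hence so does $A_{b_n}$. Thus $\limsup Q(W_n)\le q+12\varepsilon$ with probability one.

Letting $q\downarrow q_{\min}$ and $\varepsilon\downarrow0$ along sequences proves both assertions. $\blacksquare$

**Example for Remark 1** (not used in the proof)**.** Let $B=\{0,1,2,\dots\}$ and let $G$ be concentrated at $0$. Observations at $0$ equal $0$. Elsewhere they equal $-3$ or $5$ with equal probabilities. The environment is generalized gaussian, $q_{\min}=0$, and $Q(w)=1$ for $w\ge1$.

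Take $\alpha_n=\beta_n=\gamma_n=1/3$ for $n\ge1$, with $Z_n$ independent of the past. Let $\lambda_0=\lambda_1=1$, let $\lambda_n=\lceil\sqrt h\,\rceil$ for $2^{h-1}<n\le2^h$, and let $c_n=\lceil\lambda_n^{1/3}\rceil$. Then (2) holds and $\Lambda_n/c_n^2\to\infty$.

Always merge, store every loser, and drop nothing. When $Z_n=-1$, try a new nonzero point, with one exception: if $n$ is a power of 2 and the memory holds a triple with estimate $-3$ and at least $\lambda_n$ observations, try its point.

Let $n=2^h$. Strictly between $n/2$ and $n$ there are $2^{h-2}-1$ disjoint pairs of consecutive iterations. Independently, each pair has probability $4^{-\lambda_n}/9$ of consisting of two trials with $Z=-1$ in which every observation is $-3$. With probability tending to one, some pair does so. Its second trial is then rejected, stored, and left untouched until iteration $n$.

If now $Z_n=-1$, the merged estimate is at most $(-3+Y_n^*)/2$. By the weak law of large numbers this is negative with probability tending to one, and then $W_n\ne0$. Hence $\liminf_h P\{Q(W_{2^h})=1\}\ge1/3$, and convergence in probability fails.
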